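# Identifying Responsive Cells Far Below the Root-N Noise Level with Finite-Sample False Discovery Control

Claude

*Autonomous unpublished manuscript*

**Abstract**

Treated and control samples of cells are compared in order to find the cells that respond to a treatment. Weak responses become visible only after many cells are aggregated, and existing methods use smoothness to pass from a significant aggregate to its members. We show that no smoothness is needed if the treatment preserves the order of the cells. For one marker, the problem is then to test the equality of two distribution functions at each of the $N$ observed values. We propose Monotone-response testing On the Aggregation Tree (MOAT), which controls the false discovery rate among single cells for every sample size and every pair of densities. MOAT recovers rare subpopulations of unknown shape, width and strength once the Kullback–Leibler information of each exceeds $\log(1/v)$, where $v$ is their total mass. No procedure can improve the constant in this threshold. In particular, MOAT locates differences of order $(\log N)/N$ between distribution functions, although no valid test at a single central value has power below $N^{-1/2}$. Given only a bound on the number of crossings, it also identifies where the densities differ, with signs. For several markers and any monotone response, including optimal transport, we obtain finite-sample control and the same threshold for contrasts of fixed size. We prove that this threshold cannot hold for arbitrarily weak contrasts in more than one dimension.

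**Keywords:** Multiple testing, aggregation tree, false discovery rate (FDR), distribution difference, monotone response, flow cytometry

## 1. Introduction

After two distributions are found to differ, the next question is where. In flow cytometry, protein markers are measured on up to millions of treated and control cells. The scientist wants a list of the cells that responded, and these often make up less than one percent of the total.

Roederer and Hardy (2001), Duong (2013) and Soriano and Ma (2017) approached the problem by comparing densities locally. Pura, Chan and Xie (2019) formulated a more demanding goal: aggregate neighboring bins to gain power, but count false discoveries at the finest resolution. Their method, TEAM, was developed further by Pura et al. (2023). The guarantee of the 2019 paper is asymptotic. It requires a bounded number of layers, polynomially many cells per bin, and similar signals in adjacent bins.

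The last requirement reflects a general difficulty: a significant region may consist mostly of null cells. Scan methods have sharp optimality properties, but they assert only that a region contains some signal (Walther, 2010; Rohde, 2011; Davis and Walther, 2026). Statements about its members have been obtained from a known smoothness bound (Reeve, Cannings and Samworth, 2023) or by retesting each member (Xie and Li, 2024). Duan, Wasserman and Ramdas (2021) control the FDR among individuals without structural assumptions. As we show, any such method needs a large density ratio in our setting.

Another line of work compares the distribution functions $F_1$ and $F_0$. Goldman and Kaplan (2018) test $F_1(y)=F_0(y)$ for all $y$ with finite-sample familywise error control. Blanchard, Delattre and Roquain (2014) control the FDR in a one-sample version. These methods need no smoothness, but away from the tails they cannot see differences below $N^{-1/2}$. A rare subpopulation can change a distribution function by much less.

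Our starting point is that two null values together carry much more information than either does alone. If $F_1=F_0$ at two nearby points, then the cells between them are exactly balanced between the two samples, however rough the densities are. An interval in which *every* sufficiently long run of cells is unbalanced can therefore contain only a small fraction of null cells. This observation leads to four results.

1. MOAT controls the FDR among single cells in finite samples, with no condition on the densities and no restriction on the depth of the tree (Theorem 1).
2. It attains the exact information threshold without knowing the shapes, widths, strengths or number of the subpopulations (Theorems 2 and 3).
3. For a central subpopulation of mass $v$, it needs fewer cells than any method based on tests of single values, by a factor of order $1/\{v\log(1/v)\}$ (Proposition 1).
4. With several markers, validity persists, and so does the threshold for fixed contrasts. The result for arbitrarily weak contrasts is special to one marker (Theorems 4 and 5).

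The threshold is the two-sample counterpart of the boundary for sparse Gaussian sequences (Arias-Castro and Chen, 2017; Abraham, Castillo and Roquain, 2024). There each hypothesis must carry information $\log(1/v)$. Here a whole subpopulation shares that amount, while errors are still counted cell by cell.

Section 2 gives the model and Section 3 the procedure. Section 4 treats one marker, Section 5 treats several, and Section 6 discusses limitations. All proofs are in Appendix A.

## 2. Model

Cell $i$ has marker value $Y_i(1)\in\mathbb R^d$ if treated and $Y_i(0)$ otherwise, with densities $f_1$ and $f_0$. Independently of these values, it receives a label $Z_i\sim\mathrm{Bernoulli}(\theta)$, where $\theta\in(0,1)$ is fixed and known. We observe $Y_i=Y_i(Z_i)$ and $Z_i$ for $N$ independent, identically distributed cells. Write
$$
f=\theta f_1+(1-\theta)f_0,\qquad \eta(y)=P(Z_i=1\mid Y_i=y)=\theta f_1(y)/f(y).
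$$
Samples of fixed sizes $N_0,N_1$ reduce to this model with $\theta=N_1/(N_0+N_1)$. Draw slightly fewer than $N_0+N_1$ independent labels, take the corresponding numbers of cells, and reject nothing if either sample runs out.

Cell $i$ is *responsive* if $Y_i(1)\ne Y_i(0)$, and *null* otherwise. The response is *monotone* if the support $\Gamma$ of $(Y_i(0),Y_i(1))$ satisfies
$$
\langle x-x',y-y'\rangle\ge0\quad\text{for all }(x,y),(x',y')\in\Gamma. \tag{1}
$$
This places no restriction on $f_0$ and $f_1$, because every pair has a monotone coupling (McCann, 1995). The optimal transport model for single-cell perturbations (Bunne et al., 2023) is a special case.

Until Section 5 we take $d=1$. Then (1) is rank preservation (Doksum, 1974): $Y_i(z)=F_z^{-1}(V_i)$ for a uniform variable $V_i$. Almost surely, cell $i$ is null exactly when
$$
H_{\mathrm{null},i}:\quad F_1(Y_i)=F_0(Y_i) \tag{2}
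$$
holds. Hypothesis (2) also has a meaning without (1): the treatment does not change the fraction of cells above the threshold $Y_i$.

For a set $\mathcal R$ of rejected cells, the false discovery proportion (FDP) is the number of its null cells divided by $|\mathcal R|\vee1$. Its expectation is the FDR. We use the notation
$$
\mathrm{kl}(p)=p\log\frac p\theta+(1-p)\log\frac{1-p}{1-\theta}.
$$

## 3. MOAT: Monotone-Response Testing on the Aggregation Tree

The inputs are a level $\alpha\in(0,1)$ and an integer $K\ge1$. Take $K=1$ unless conclusions about the densities are wanted. For $N\ge16$, put
$$
a=\alpha/4,\qquad L=\lceil\log_2N\rceil,\qquad B=\lceil(\log\log N)^{1/d}\rceil .
$$

**The tree.** Draw $U$ uniformly from $\{0,\dots,2^L-1\}$. On layer $\ell\in\{1,\dots,L\}$, node $j$ consists of the cells whose pooled rank $r$ satisfies $\lfloor(r+U)/2^{\ell-1}\rfloor=j$. The leaves are single cells, and empty nodes are discarded. A node $A$ has $|A|$ cells, of which $X_A$ are treated. Its deviance is $D(A)=|A|\,\mathrm{kl}(X_A/|A|)$.

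**Weights from the neighbors.** The neighbors of $A$ are the *other* nodes on its layer whose indices differ from its own by at most $B$. Let $T(A)$ be the sum of their deviances. The color of $A$ is its index modulo $B+1$. Let $\mathrm{rk}(A)$ count the nodes $A'$ of the same layer and color with $T(A')\ge T(A)$, and set
$$
\omega(A)=\frac1{L(B+1)^d(1+\log N)\,\mathrm{rk}(A)}. \tag{3}
$$
The weights sum to at most one. Nodes of the same color are never neighbors, so $D(A)$ does not enter $\omega(A)$.

**Evidence within a node.** For $\sigma\in\{-1,1\}$, let
$$
e^\sigma(A)=\frac1L\sum_{k=1}^L\ \min_S\ \exp\Big\{\sigma2^{-k}\sum_{i\in S}(Z_i-\theta)-4^{-k}|S|/8\Big\}. \tag{4}
$$
The minimum is over all runs $S\subseteq A$ of consecutively ranked cells with $|S|\ge a|A|$. Put $e(A)=\max_\sigma e^\sigma(A)/2$, and let $\sigma(A)$ be a maximizing sign.

**Rejection.** For $r\in\{0,\dots,N\}$, let $\mathcal R(r)$ be the union of the nodes satisfying
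$$
K|A|\le r\qquad\text{and}\qquad |A|\le(\alpha/2)\,r\,\omega(A)e(A). \tag{5}
$$
MOAT rejects $\mathcal R=\mathcal R(\hat r)$, where $\hat r=\max\{r:|\mathcal R(r)|\ge r\}$. Each rejected cell receives the sign of the highest node that contains it and satisfies (5) at $\hat r$. With prefix sums, the computation takes $O(N\log^2N)$ operations.

Several ingredients are borrowed. The colors implement the cross-weighting of Ignatiadis and Huber (2021). Rule (5) is a self-consistent rule (Blanchard and Roquain, 2008) for e-values (Wang and Ramdas, 2022), with clusters weighted by size as in Benjamini and Heller (2007). The new step is that the minimum in (4) limits the fraction of null cells in a node.

## 4. Theoretical Properties of MOAT

### 4.1. Conditions

Conditions are needed only for power. MOAT uses only ranks and labels, so we state them on the pooled quantile scale, where $f=1$ on $[0,1]$. Let
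$$
G(u)=\int_0^u(\eta-\theta)=\theta(1-\theta)\{F_1(u)-F_0(u)\}.
$$
The subpopulations are disjoint intervals $J_j=[u_j,u_j+w_j)$, $1\le j\le s$. These intervals, the densities and $K$ may depend on $N$. Put
$$
v=\sum_j\int_{J_j}f,\qquad \Lambda=\log(1/v),\qquad I_j=N\int_{J_j}\mathrm{kl}(\eta)f .
$$

**C1.** $\Lambda/\log\log N\to\infty$.

**C2.** On $J_j$, $\eta(u)=\theta+\delta_jg_j\{(u-u_j)/w_j\}$ with $\delta_j>0$. The profiles $g_j$ belong to a fixed compact subset of $L^2[0,1]$ whose members have norm one and are nonzero almost everywhere.

**C3.** With $w_*=\max_jw_j$, we have $Kw_*=O(v)$. Uniformly in $h\in(0,1)$, the set of $u\in[0,1-h]$ with $N\{G(u+h)-G(u)\}^2>h$ has measure at most $v^{1-o(1)}(1+h/w_*)$.

Condition C1 says that the subpopulations are rare. Condition C2 allows discontinuous profiles of both signs, and contrasts $\delta_j$ that tend to zero.

Condition C3 says that few windows show a difference larger than their noise level. It holds with $K=1$ and arbitrary widths if $F_1=F_0$ outside the subpopulations, because the measure is then at most $2v$. It holds with any $K=O(s)$ if $f_1=f_0$ outside them and the widths are comparable, because the measure is then at most $v+sh$.

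### 4.2. Finite-Sample FDR Control

**Theorem 1.** *Let $f_0,f_1$ be any densities on $\mathbb R$, and let $N\ge16$ and $K\ge1$.*

*(a) MOAT has FDR at most $\alpha$ for the hypotheses (2).*

*(b) Suppose that $\mathbb R$ can be cut into at most $K$ intervals, on each of which $\operatorname{sign}(f_1-f_0)\in\{-1,0,1\}$ is constant almost everywhere. Count a rejected cell as false unless its reported sign equals $\operatorname{sign}\{f_1(Y_i)-f_0(Y_i)\}$. The resulting FDR is also at most $\alpha$.*

Part (b) concerns the sets $\{f_1>f_0\}$ and $\{f_1<f_0\}$ themselves. These were the original targets of Pura, Chan and Xie (2019), before their relaxation to bins.

### 4.3. Optimality

**Theorem 2.** *Assume C1–C3, and suppose that $\min_jI_j\ge(1+\varepsilon)\log(1/v)$ for a fixed $\varepsilon>0$. Then the proportion of the cells in $\bigcup_jJ_j$ that MOAT rejects converges to one in probability.*

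The converse holds in every dimension, even for procedures that know everything except the locations. Fix a pooled density $f$ and disjoint sets $J_{bk}$, $b\le s$, $k\le q$, each of pooled mass $w\ge1/N$. Let $\eta_{bk}:J_{bk}\to[0,1]$ satisfy $\int_{J_{bk}}(\eta_{bk}-\theta)f=0$. Draw $k_1,\dots,k_s$ independently and uniformly from $\{1,\dots,q\}$. Set $\eta=\eta_{bk_b}$ on each chosen set $J_{bk_b}$, and $\eta=\theta$ elsewhere. Let $\mathcal M$ consist of the cells in the chosen sets, and let $v=sw$.

**Theorem 3.** *Suppose that $q\to\infty$ and that $N\int_{J_{bk}}\mathrm{kl}(\eta_{bk})f\le(1-\varepsilon)\log q$ for all $b,k$ and a fixed $\varepsilon>0$. For every procedure $\mathcal R$ and every fixed $c>0$,*
$$
P(|\mathcal R\cap\mathcal M|\ge cNv)\le E\frac{|\mathcal R\setminus\mathcal M|}{|\mathcal R|\vee1}+o(1).
$$

For $d=1$, take intervals with a common mean-zero profile and $q=\lfloor1/v\rfloor$. The cells outside $\mathcal M$ are then null in both senses of Theorem 1. Below the threshold, a procedure with FDR at most $\alpha$ therefore finds a fixed positive fraction of the responsive cells with probability at most $\alpha+o(1)$. Rejecting everything with probability $\alpha$ does equally well. Since $I_j$ is proportional to $N$, Theorems 2 and 3 determine the necessary sample size up to a factor $1+o(1)$.

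### 4.4. Limits of Other Approaches

**Proposition 1.**

*(a) Let $\phi$ be a test of $F_1(y)=F_0(y)$ at a fixed $y$, with level $\alpha$ over all pairs of densities. If $F_0(y),F_1(y)\in(0,1)$, then*
$$
E\phi\le\alpha+|F_1(y)-F_0(y)|\Big[\frac{N\theta}{2F_0(y)\{1-F_0(y)\}}\Big]^{1/2}.
$$

*(b) Suppose that a procedure has FDR at most $\alpha$ for all responses, monotone or not. If $\kappa f_0\le f_1\le f_0/\kappa$ for some $\kappa\in(0,1]$, then $P(\mathcal R\ne\emptyset)\le\alpha/\kappa$.*

*(c) Suppose that a sequence of procedures satisfies $E|\mathcal R|/N\to1$ whenever $f_0,f_1$ are continuous densities on $[0,1]$ that differ almost everywhere. For each $v\in(0,1)$, there is one fixed pair of continuous densities at which its FDR for the hypotheses $f_1(Y_i)=f_0(Y_i)$ has limit superior at least $1-v$.*

Part (a) covers all procedures with strong familywise error control for the hypotheses $F_1(y)=F_0(y)$, and the Benjamini–Hochberg rule applied to their p-values. Consider one central subpopulation of mass $v$ and contrast $\delta$, with a mean-zero profile. Then $\sup|F_1-F_0|\asymp v\delta$. These procedures need $N$ of order at least $(v\delta)^{-2}$, whereas MOAT needs
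$$
N\asymp\frac{\log(1/v)}{v\delta^2}.
$$
For fixed $\delta$, the smallest subpopulation that can be found falls from order $\sqrt N$ cells to order $\log N$ cells.

Part (b) shows that some restriction on the response is necessary for weak contrasts. Part (c) shows that the density problem has no assumption-free solution, even asymptotically. It is a fixed-distribution relative of the impossibility result of Barber (2020), and it uses a category argument in the tradition of Le Cam and Schwartz (1960).

## 5. Joint Distributions of Several Markers

Fix $d\ge2$, and suppose that all marker values lie in $[0,1)^d$. Responsive cells can now move around null cells. Under (1), however, a cell can move from $x$ to $y$ only if the open ball with diameter $[x,y]$ contains no null cell. An unbalanced cube must therefore contain a hole in the null set. If this happens at many scales, few null cells remain.

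Take the half-open dyadic cubes of side $2^{\ell-L}$ as the nodes on layer $\ell$. Define neighbors and colors coordinatewise, and keep (3) and (5) with $K=1$. It remains to replace (4).

For each integer $k>4\sqrt d$, cut $A$ into $k^d$ equal half-open cubes, and continue for $j_k=\lceil k^d\log(2/a)\rceil$ generations. Call $A$ *$k$-even* if each cube of the last generation holds at most $2|A|k^{-dj_k}$ cells. Let $\mathcal Q_k(A)$ consist of the cubes in generations $0,\dots,j_k-1$. For such a cube $Q$, let $Q^-$ be the open concentric cube whose side is $1-4\sqrt d/k$ times that of $Q$. With $n_z(Q)$ the number of cells in $Q$ with label $z$, and $|Q|=n_0(Q)+n_1(Q)$, put
$$
S_Q^{+}=(1-\theta)n_1(Q^-)-\theta n_0(Q),\qquad S_Q^{-}=\theta n_0(Q^-)-(1-\theta)n_1(Q),
$$
$$
e(A)=\sum_{k>4\sqrt d}\ \sum_{\sigma=\pm}2^{-k}\,1\{A\text{ is $k$-even}\}\min_{Q\in\mathcal Q_k(A)}\exp\Big(\frac{S_Q^\sigma}k-\frac{|Q|}{8k^2}\Big). \tag{6}
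$$
Only finitely many terms are nonzero. The following condition describes contrasts of fixed size.

**C4.** The densities agree outside disjoint cubes $J_j=y_j+\rho[0,1)^d$, $j\le s$. The rescaled pairs $(f_0,f_1)(y_j+\rho\,\cdot)$ belong to a fixed set of pairs of positive continuous functions on $[0,1]^d$. This set is compact in the supremum norm and contains no pair of identical functions.

**Theorem 4.**

*(a) For every $N\ge16$, every pair of densities and every monotone response, MOAT with (6) has FDR at most $\alpha$.*

*(b) Assume C1, C4 and $\min_jI_j\ge(1+\varepsilon)\log(1/v)$. For each fixed $c>0$, MOAT rejects all but $o_P(Nv)$ of the cells with $|f_1(Y_i)-f_0(Y_i)|\ge c$.*

The threshold is again exact. Apply Lemma 4 of Appendix A to a sum of small smooth bumps on the chosen cubes of Theorem 3. This gives monotone responses that satisfy C4 and move no cell outside those cubes.

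Some restriction on the contrast is necessary. Let $H_0$ be a fixed nonzero smooth function supported in $(0,1)^d$. For $\rho\le1$, consider $f=1$ and $\eta(y)=\theta+\delta(\partial_1H_0)(y/\rho)$, and put $n=N\rho^d$.

**Theorem 5.** *Let $d\ge2$, $n\to\infty$ and $n\delta^{5/2}\to0$. At these pairs, every procedure with FDR at most $\alpha$ for all monotone responses satisfies $\limsup P(|\mathcal R|\ge cn)\le\alpha$ for each $c>0$.*

Here the information is of order $n\delta^2$. It may grow as a power of $N$, and the responsive cells still cannot be identified.

## 6. Discussion

Order preservation can replace smoothness in passing from a significant region to its cells. For one marker, finite-sample validity, single-cell resolution and ignorance of the signal together cost nothing to first order.

The results have limits. The signs in Theorem 1(b) refer to $f_1-f_0$, and we make no claim about the direction in which a cell moves. The power theorems do not cover responsive cells at which $f_1=f_0$. The finite-sample constants are conservative, and those in (6) are far too large for practical use. We report no numerical experiments.

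Theorem 5 uses shearing motions, which are monotone but are not optimal transport maps. Whether weak contrasts can be handled for two or three markers under optimal transport alone remains open.

## Appendix A. Proofs of the Main Results

We write w.h.p. for "with probability tending to one". Constants may depend on fixed quantities, but not on $N$. We use the inequalities
$$
2(p-\theta)^2\le\mathrm{kl}(p)\le\frac{(p-\theta)^2}{\theta(1-\theta)} \tag{A.1}
$$
and Hoeffding's lemma: if $\xi$ lies in an interval of length $b$, then $Ee^{\lambda\xi}\le\exp(\lambda E\xi+\lambda^2b^2/8)$.

**Lemma 1.** *For each $\gamma>0$ there is $C_\gamma$ such that, for all $x,x'\in[-\theta,1-\theta]$,*
$$|\mathrm{kl}(\theta+x)-\mathrm{kl}(\theta+x')|\le\gamma x^2+C_\gamma(x-x')^2 .$$

*Proof.* Write $\mathrm{kl}(\theta+x)=x^2\psi(x)$, where $\psi$ is continuous on $[-\theta,1-\theta]$. The left side is at most $x^2|\psi(x)-\psi(x')|+\|\psi\|_\infty|x^2-x'^2|$. Uniform continuity gives $|\psi(x)-\psi(x')|\le\gamma/2+C(x-x')^2$. Also $|x^2-x'^2|\le tx^2+(1+1/t)(x-x')^2$ for every $t>0$. Take $t=\gamma/(2\|\psi\|_\infty)$ and use $|x|\le1$. ∎

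**Lemma 2.** *Let $X$ be a sum of $m$ independent Bernoulli variables. Suppose that at least $m-1$ of them have mean $p$, where $m(p-\theta)^2\le C_0$. For $\gamma\in(0,1)$, the expectation of $\exp\{(1-\gamma)m\,\mathrm{kl}(X/m)\}$ is bounded by a constant depending only on $\gamma,C_0,\theta$.*

*Proof.* If all the means equal $\theta$, Chernoff's bound gives $P\{m\,\mathrm{kl}(X/m)\ge x\}\le2e^{-x}$. In that case $E\exp\{(1-\gamma/2)m\,\mathrm{kl}(X/m)\}\le4/\gamma$. Under this law, the likelihood ratio of the actual law has $q$th moment at most $C_q\{1+C_q(p-\theta)^2\}^{m-1}\le C_qe^{C_qC_0}$. Apply Hölder's inequality with $q=(2-\gamma)/\gamma$. ∎

**Lemma 3.** *Let $d=1$ and assume C1 and C3. Fix $c,\varepsilon>0$, and consider a layer whose full nodes have size $m$, with $c\Lambda\le m\le Nw_*$. The expected number of its nodes with $T(A)\ge(1+\varepsilon/2)\Lambda$ is at most $e^{o(\Lambda)}Nv/m$.*

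*Proof.* Condition on $U$ and on the largest observation in each node. Apart from the first and last nodes, each node occupies an interval $(u,u+h]$ between two of these observations. Its other $m-1$ cells form a uniform sample on that interval. Their labels are independent with mean $p=\theta+\{G(u+h)-G(u)\}/h$. Different nodes are conditionally independent.

Call such a node *quiet* if $N\{G(u+h)-G(u)\}^2\le h$ and $h\ge m/(C_0N)$. A quiet node has $m(p-\theta)^2\le C_0$. Choose $\gamma$ with $(1-\gamma)(1+\varepsilon/2)>1$. If all neighbors of $A$ are quiet, Lemma 2 and C1 bound the conditional probability of $T(A)\ge(1+\varepsilon/2)\Lambda$ by
$$
C^{2B}\exp\{-(1-\gamma)(1+\varepsilon/2)\Lambda\}\le v \tag{A.2}
$$
for large $N$. These nodes contribute $O(Nv/m)$ to the expectation.

It remains to count the nodes that are not quiet. Each pair of ranks $(r,r+m)$ delimits a node with probability $1/m$. Summed over $r$, the joint densities of $(Y_{(r)},Y_{(r+m)}-Y_{(r)})$ at $(u,h)$ equal
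$$
N(N-1)\binom{N-2}{m-1}h^{m-1}(1-h)^{N-m-1},\qquad 0<u<1-h .
$$
This is $N$ times the density of $\tilde h\sim\mathrm{Beta}(m,N-m)$. We have $E\tilde h=m/N\le w_*$ and
$$
P\Big(\tilde h<\frac m{C_0N}\Big)=P\Big\{\mathrm{Bin}\Big(N-1,\frac m{C_0N}\Big)\ge m\Big\}\le(e/C_0)^m\le v
$$
if $C_0$ is large enough, since $m\ge c\Lambda$. By C3, the expected number of nodes that are not quiet is at most $2+(N/m)(2v^{1-o(1)}+v)$. Each is a neighbor of at most $2B=e^{o(\Lambda)}$ nodes. Since $Nv/m\ge1$, the lemma follows. ∎

**Lemma 4.** *Let $H$ be supported in $(0,1)^d$, with Lipschitz constant at most $\theta(1-\theta)/4$. The pair with $f=1$ and $\eta=\theta+\partial_1H$ has a monotone response under which every cell with $H(Y_i)=0$ is null.*

*Proof.* With $\mathbf e_1$ the first coordinate vector, let $\Phi_1(y)=y+H(y)\mathbf e_1/\theta$ and $\Phi_0(y)=y-H(y)\mathbf e_1/(1-\theta)$. These are bi-Lipschitz bijections of the cube, with Jacobians $f_1$ and $f_0$. Put $Y(z)=\Phi_z^{-1}(V)$ with $V$ uniform.

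Each $\Phi_z-\mathrm{id}$ has Lipschitz constant at most $1/4$. Differences between two cells therefore satisfy $|\Delta Y(z)-\Delta V|\le|\Delta V|/3$, and hence
$$\langle\Delta Y(0),\Delta Y(1)\rangle\ge(1-2/3-1/9)|\Delta V|^2\ge0 .$$
Both maps fix every zero of $H$, which gives the last assertion. ∎

**Proof of Theorem 1.** For each rejected cell, take the highest node that contains it and satisfies (5) at $\hat r$. These *selected* nodes partition $\mathcal R$, and $|\mathcal R|\ge\hat r$.

(a) Call a node *bad* if more than a fraction $a$ of its cells are null. By (5),
$$
\mathrm{FDP}\le a+\frac\alpha2\sum_A\omega(A)e(A)1\{A\text{ is bad}\}. \tag{A.3}
$$
It suffices to show that the sum has expectation at most one.

Let $\Omega^0$ be the closed set $\{F_1=F_0\}$. Put $C_i=Y_i$ if $Y_i\in\Omega^0$. Otherwise, let $C_i$ be the connected component of $\mathbb R\setminus\Omega^0$ containing $Y_i$. Each component has the same mass under $f_0$ and $f_1$, because $F_1=F_0$ at its finite or infinite endpoints. Moreover, $f_1=f_0$ almost everywhere on $\Omega^0$, because an absolutely continuous function has derivative zero almost everywhere on its zero set. Thus $C_i$ is independent of $Z_i$.

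Condition on $U$ and $C_1,\dots,C_N$. The pairs $(Y_i,Z_i)$ remain independent, and each $Z_i$ remains $\mathrm{Bernoulli}(\theta)$. The ranks of the null cells are now determined, and so is the set of layer–index pairs of the bad nodes. For a bad node $A$, let $S_A$ consist of the cells from its first null cell to its last, inclusive. This set is also determined, and $|S_A|\ge a|A|$.

Condition further on $(Y_i,Z_i)$ for all $i\notin S_A$. The cells of $S_A$ stay between two fixed null cells, so every other cell has a fixed rank. This determines the deviances of all other nodes on the layer of $A$, and therefore $\omega(A)$. The labels in $S_A$ are still independent $\mathrm{Bernoulli}(\theta)$ variables.

Take $S=S_A$ in (4). By Hoeffding's lemma, each $e^\sigma(A)$ has conditional expectation at most one, and so does $e(A)$. The expected sum in (A.3) is therefore at most $E\sum_A\omega(A)\le1$.

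(b) Now condition on $U$ and $Y_1,\dots,Y_N$. Call $(A,\sigma)$ bad if $A$ contains a run of at least $a|A|$ cells that all satisfy $\sigma\{\eta(Y_i)-\theta\}\le0$. Use this run in (4). Hoeffding's lemma shows that $e^\sigma(A)$ has expectation at most one given the labels outside $A$, and those labels determine $\omega(A)$. By (5), the selected nodes with $(A,\sigma(A))$ bad contribute at most $\alpha/2$ to the FDR.

Consider any other selected node $A$, and suppose that its cells occupy $k_A$ of the $K$ intervals. Each interval supplies fewer than $a|A|$ false discoveries to $A$. The selected nodes are disjoint runs, so $\sum_A(k_A-1)\le K-1$. Their false discoveries number at most
$$
a\sum_Ak_A|A|\le a|\mathcal R|+aK\max_A|A|\le2a|\mathcal R| .
$$
The FDR is at most $\alpha/2+2a=\alpha$. ∎

**Proof of Theorem 2.** Put $r_0=\lceil Nv/2\rceil$. We show, uniformly in $j$, that the expected number of cells of $J_j$ outside $\mathcal R(r_0)$ is $o(Nw_j)$. Then $|\mathcal R(r_0)|\ge r_0$ w.h.p. Since $\mathcal R(r)$ increases with $r$, this gives $\mathcal R\supseteq\mathcal R(r_0)$ and proves the theorem.

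Take any sequence $j=j_N$. By compactness we may pass to a subsequence along which $g_j\to g$ in $L^2$, where $g\ne0$ almost everywhere. Write $J=J_j$, $n=Nw_j$ and $\delta=\delta_j$. We have $\delta\le1$, and (A.1) gives
$$
2n\delta^2\le I_j,\qquad n\ge n\delta^2\ge\theta(1-\theta)\Lambda\to\infty. \tag{A.4}
$$
The number $n'$ of cells in $J$ satisfies $n'/n\to1$ in $L^2$. It is therefore enough to show that, for each $\tau>0$, w.h.p. at most $\tau n$ of these cells lie outside $\mathcal R(r_0)$.

*Step 1: partial sums.* List the cells of $J$ in increasing order, with labels $Z_{(i)}$ and rescaled positions $t_i\in[0,1]$. We claim that
$$
\max_{k\le n\wedge n'}\Big|\frac1{n\delta}\sum_{i\le k}(Z_{(i)}-\theta)-\int_0^{k/n}g\Big|=o_P(1). \tag{A.5}
$$
Given the positions, Kolmogorov's inequality bounds the partial sums of $Z_{(i)}-\theta-\delta g_j(t_i)$ by $O_P(\sqrt n)=o_P(n\delta)$. Next, $n^{-1}\sum_i|g_j-g|(t_i)$ has expectation $\|g_j-g\|_1\to0$. The law of large numbers, applied to the increasing processes formed from the positive and negative parts of $g$, shows that $n^{-1}\sum_{t_i\le t}g(t_i)\to\int_0^tg$ in probability, uniformly in $t$. Finally, $\max_i|t_i-i/n|=o_P(1)$. This proves (A.5).

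*Step 2: a suitable layer.* Fix a small $h_0>0$, and take the layer with node size $m\in(h_0n/2,h_0n]$. Call a node *inner* if it consists of $m$ of the first $n\wedge n'$ cells of $J$. There are at most $2/h_0$ inner nodes, so for large $N$ they are all neighbors of one another.

Divide ranks within $J$ by $n$. An inner node $A$ then corresponds to an interval $\tilde A\subset[0,1]$ of length $h=m/n$. These intervals cover all but $2h_0+o_P(1)$ of $[0,1]$. Let $g_A$ be the average of $g$ on $\tilde A$. Let $\bar g$ equal $g_A$ on each $\tilde A$, and zero elsewhere.

Approximate $g$ by a continuous function, and note that averaging is an $L^2$ contraction. It follows that w.h.p. $\|\bar g-g\|_2\le\beta(h_0)$, where $\beta(h_0)\to0$ as $h_0\to0$, whatever the offset of the intervals. We can choose $\beta$ so that the bound still holds when $\bar g$ is set to zero on any one inner node.

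*Step 3: the weights.* By (A.5), $X_A/m=\theta+\delta\{g_A+o_P(1)\}$ uniformly over inner nodes. For an inner node $A$, let $\tilde g$ equal $(X_{A'}/m-\theta)/\delta$ on $\tilde A'$ for each inner $A'\ne A$, and zero elsewhere. Lemma 1 gives
$$
T(A)\ge n\int_0^1\mathrm{kl}(\theta+\delta\tilde g)\ge I_j-n\delta^2\big[\gamma+C_\gamma\{\beta(h_0)+o_P(1)\}^2\big].
$$
Choose $\gamma$ small and then $h_0$ small. By (A.4), w.h.p. all inner nodes have $T(A)\ge(1+\varepsilon/2)\Lambda$. Lemma 3 applies, again by (A.4). With Markov's inequality and C1, it shows that w.h.p. all inner nodes satisfy
$$
\omega(A)\ge e^{-o(\Lambda)}\,m/(Nv). \tag{A.6}
$$

*Step 4: the evidence.* For $c\in(0,1/2)$, call an inner node *regular* if $|g_A|\ge c$ and $\int_{\tilde A}|g-g_A|\le ach/2$. By Markov's inequality, the intervals of the other inner nodes have total length at most
$$
\mathrm{Leb}\{|g|<2c\}+\beta(h_0)/c+2\beta(h_0)/(ac).
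$$
Choose $c$ small and then decrease $h_0$. The regular nodes then contain all but $\tau n$ cells of $J$ w.h.p.

Let $A$ be regular and put $\sigma=\operatorname{sign}(g_A)$. By (A.5), w.h.p., simultaneously for all such $A$ and all runs $S\subseteq A$ with $|S|\ge am$,
$$
\sigma\sum_{i\in S}(Z_i-\theta)\ge n\delta\{c|S|/n-ach/2-o_P(1)\}\ge c\delta|S|/4 .
$$
Since $N^{-1/2}\le\delta\le1$ for large $N$, some $k\in\{1,\dots,L\}$ has $2^{-k}\in(c\delta/2,c\delta]$. That term of (4) gives
$$
e(A)\ge(2L)^{-1}\exp(ac^2\delta^2m/16)\ge e^{c'\Lambda}
$$
for a constant $c'>0$. Together with (A.6), this verifies the second inequality of (5) at $r_0$. The first holds for small $h_0$, because $Km\le h_0NKw_*$ and $Kw_*=O(v)$. Thus w.h.p. every regular node lies in $\mathcal R(r_0)$. ∎

**Proof of Theorem 3.** Let $\mathcal L_{bk}$ be the likelihood ratio of the labels in $J_{bk}$ under $\eta_{bk}$ against $\theta$. The law of the positions does not depend on the chosen sets, so the posterior probability of $k_b=k$ is $\mathcal L_{bk}/\sum_{k'}\mathcal L_{bk'}$. Put $t=q^{1-\varepsilon/2}$.

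Given $k_b=k$, the variable $\log\mathcal L_{bk}$ is a sum of $N$ independent terms and has mean at most $(1-\varepsilon)\log q$. Its variance is $O(\log q)$, because
$$p\log^2\frac p\theta+(1-p)\log^2\frac{1-p}{1-\theta}\le C\,\mathrm{kl}(p).$$
By Chebyshev's inequality, $\beta_{bk}=P(\mathcal L_{bk}>t\mid Y_1,\dots,Y_N,k_b=k)$ has expectation $o(1)$, uniformly in $b$ and $k$.

Given the positions and $k_b$, the variables $\mathcal L_{bk}1\{\mathcal L_{bk}\le t\}$ with $k\ne k_b$ are independent. Their means are $1-\beta_{bk}$ and their variances are at most $t=o(q)$. The inequalities of Markov and Chebyshev give $\sum_k\mathcal L_{bk}\ge q/2$ w.h.p.

Call $J_{bk}$ *faint* if its posterior probability is at most $2q^{-\varepsilon/2}$. We have shown that each chosen set is faint with probability $1-o(1)$, uniformly in $b$. Since $Nw\ge1$, the Cauchy–Schwarz inequality shows that the chosen sets that are not faint contain $o_P(Nv)$ cells.

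Let $W$ count the rejected cells in chosen faint sets. Conditioning on the data and on any randomization gives $E\{W/(|\mathcal R|\vee1)\}\le2q^{-\varepsilon/2}$. On the event $|\mathcal R\cap\mathcal M|\ge cNv$, we have $|\mathcal R\cap\mathcal M|\le2W$ except with probability $o(1)$. On that event, therefore, $|\mathcal R\setminus\mathcal M|/|\mathcal R|=1-o_P(1)$. Taking expectations proves the theorem. ∎

**Proof of Proposition 1.** (a) Multiply $f_1$ by $F_0(y)/F_1(y)$ to the left of $y$, and by $\{1-F_0(y)\}/\{1-F_1(y)\}$ to the right. The new pair satisfies the null hypothesis. The Kullback–Leibler divergence from the original law of the data to the new one is at most
$$N\theta\,\frac{\{F_1(y)-F_0(y)\}^2}{F_0(y)\{1-F_0(y)\}}.$$
Apply Pinsker's inequality.

(b) Use a maximal coupling of $f_0$ and $f_1$. Given all the data, cell $i$ is null with probability $\min(f_0,f_1)(Y_i)/f_{Z_i}(Y_i)\ge\kappa$. Hence $\alpha\ge\kappa P(\mathcal R\ne\emptyset)$.

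(c) Let $b=\min(\theta,1-\theta)$. Let $\mathcal X$ be the set of continuous functions $g$ on $[0,1]$ that are odd about $1/2$ and satisfy $\|g\|_\infty\le b$ and $\mathrm{Leb}\{g\ne0\}\le v$. It is closed in the supremum norm, hence complete. Each $g$ defines a pair through $f=1$ and $\eta=\theta+g$. The sets
$$
\mathcal O_M=\{g\in\mathcal X:\ E_g|\mathcal R|/N>1-1/M\text{ for some }N\ge M\}
$$
are open. We show that they are dense.

Given $g\in\mathcal X$ and $t\in(0,b)$, put $g'=\operatorname{sign}(g)(|g|-t)_+$. Then $\mathrm{Leb}\{g'\ne0\}<v$, because $\{0<|g|<t\}$ is open and nonempty unless $g=0$. Choose an even, continuous, $1$-periodic function $\chi\ge0$ with mean one. Require it to be nonzero on a fraction at most $v-\mathrm{Leb}\{g'\ne0\}$ of each period.

Put $\psi(u)=t'(u-1/2)$, with $0<t'\le t/\|\chi\|_\infty$ chosen so that $g'+\psi\ne0$ almost everywhere. Only countably many values of $t'$ fail. By assumption, $E_{g'+\psi}|\mathcal R|/N>1-1/M$ for some $N\ge M$.

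The functions $g_k(u)=g'(u)+\psi(u)\chi\{k(u-1/2)\}$ belong to $\mathcal X$ and lie within $2t$ of $g$. They converge weak-$*$ in $L^\infty$ to $g'+\psi$. The joint densities of the $N$ cells are bounded tensor products, so they also converge weak-$*$. Hence $g_k\in\mathcal O_M$ for large $k$.

By Baire's theorem, some $g$ belongs to every $\mathcal O_M$. At this pair the FDR is at least $E_g|\mathcal R|/N-v$, whose limit superior is $1-v$. ∎

**Proof of Theorem 4.** Write $P_z$ for the law with density $f_z$.

(a) Let $\Omega^0=\{x:(x,x)\in\Gamma\}$. Almost surely, it contains all null cells. Call $Q\in\mathcal Q_k(A)$ *full* if each of its $k^d$ children meets $\Omega^0$. We first show that a full cube satisfies
$$
P_1(Q^-)\le P_0(Q),\qquad P_0(Q^-)\le P_1(Q). \tag{A.7}
$$
Let $r$ be the diameter of a child. Every point of $Q$ is at distance less than $r$ from $\Omega^0$. Every point of $Q^-$ is at distance more than $2r$ from the boundary of $Q$.

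Suppose that $(x,y)\in\Gamma$, $y\in Q^-$ and $|x-y|\ge2r$. The point $y+r(x-y)/|x-y|$ lies in $Q$, so the open ball of radius $r$ around it contains some $x_0\in\Omega^0$. That ball is contained in the open ball with diameter $[x,y]$. Thus $\langle x-x_0,y-x_0\rangle<0$, which contradicts (1). Hence $y\in Q^-$ implies $|x-y|<2r$ and $x\in Q$. This proves the first inequality in (A.7), and the second is symmetric.

If no cube of $\mathcal Q_k(A)$ is full, then $\Omega^0$ meets at most $(k^d-1)^{j_k}$ cubes of the last generation. If $A$ is also $k$-even, it contains at most $2(1-k^{-d})^{j_k}|A|\le a|A|$ null cells, so it is not bad in the sense of (A.3).

Fullness does not depend on the data. For each $k$ that has a full cube, fix one and call it $Q_k$. Summing over these $k$, we obtain
$$
e(A)1\{A\text{ is bad}\}\le\sum_{k,\sigma}2^{-k}\exp\{S^\sigma_{Q_k}/k-|Q_k|/(8k^2)\}.
$$
Condition on which cells fall in $A$ and on the data outside $A$. This determines $\omega(A)$, and the cells in $A$ remain independent. Given that a cell lies in $Q_k$, its contribution to $S^\sigma_{Q_k}$ lies in an interval of length one and has nonpositive mean by (A.7). By Hoeffding's lemma, each exponential has conditional expectation at most one. The coefficients sum to less than one, so (A.3) completes the proof.

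(b) Put $n=N\rho^d$. Compactness in C4 gives equicontinuity and uniform positive upper and lower bounds for the rescaled densities. It also bounds $\sup_{J_j}|f_1-f_0|$ away from zero. Hence $I_j\asymp n$, $Nv\asymp sn$, and $n$ is at least a constant multiple of $\Lambda$.

We may assume that $c$ is small. Then, for some $c_1>0$, w.h.p. at least $2c_1Nv$ cells have $|f_1-f_0|\ge c$. Put $r_0=\lceil c_1Nv\rceil$. As in Theorem 2, it suffices to show that $\mathcal R(r_0)$ misses $o(Nv)$ of these cells in expectation.

Fix $h_0>0$ and take the layer with side in $(h_0\rho/2,h_0\rho]$. Call the nodes contained in $J_j$ inner. They cover all but a fraction $O(h_0)$ of $J_j$, and they are mutual neighbors for large $N$. For fixed $h_0$ and $k$, only boundedly many cubes inside $J_j$ are involved below. By Chebyshev's inequality, their treated and control counts equal their expectations up to $o_P(n)$, uniformly in $j$.

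By equicontinuity, the sum of $D(A')/n$ over the inner nodes $A'\ne A$ approximates $I_j/n$ arbitrarily well when $h_0$ is small. Thus w.h.p. each inner node has $T(A)\ge(1+\varepsilon/2)\Lambda$.

Only $O(sB^d)$ nodes on the layer have a neighbor meeting $\bigcup_jJ_j$. There are $O(\rho^{-d})=O(s/v)$ other nodes. Given the positions, the labels of their neighbors are independent $\mathrm{Bernoulli}(\theta)$ variables. So (A.2) holds for them with $(2B+1)^d=O(\log\log N)$ in place of $2B$. Markov's inequality now gives $\omega(A)\ge e^{-o(\Lambda)}/s$ w.h.p. for every inner node.

Let $C_1$ bound the densities on the cubes $J_j$, and put $c_2=\theta(1-\theta)c/(8C_1)$. Fix an integer $k>\max(4\sqrt d,1/c_2)$ with $C_1\{1-(1-4\sqrt d/k)^d\}\le c/4$. Take $h_0$ so small that on each inner node, $f_1-f_0$ oscillates by at most $c/2$ and $f$ varies by a factor at most $3/2$.

Suppose that an inner node $A$ contains a point where $\sigma(f_1-f_0)\ge c$. For every $Q\in\mathcal Q_k(A)$,
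$$
ES_Q^\sigma\ge N\theta(1-\theta)\,\mathrm{vol}(Q)\,c/4\ge2c_2E|Q| .
$$
So w.h.p. $A$ is $k$-even, and $S_Q^\sigma\ge c_2|Q|$ and $|Q|\asymp n$ for all these $Q$. By (6), $e(A)\ge e^{c'\Lambda}$ for a constant $c'>0$.

Since w.h.p. $|A|\le2C_1h_0^dn$, and $r_0\asymp sn$, both inequalities of (5) hold at $r_0$ when $h_0$ is small. The expected number of missed cells is therefore $\{O(h_0)+o(1)\}Nv$. Let $h_0\to0$. ∎

**Proof of Theorem 5.** We use the second-moment method (Ingster and Suslina, 2003). Fix $\tau\in(0,1)$. Let $\varphi_0,\dots,\varphi_p$ be the piecewise linear hat functions on the grid $\{0,1/p,\dots,1\}$, which sum to one. Let $\xi_0,\dots,\xi_p$ be independent, equal to $1/\tau$ with probability $\tau$ and to zero otherwise. Put
$$
\chi=\sum_j\xi_j\varphi_j,\qquad H(y)=\delta\rho\,H_0(y/\rho)\,\chi(y_2/\rho),\qquad\eta_\chi=\theta+\partial_1H .
$$
The Lipschitz constant of $H$ is at most $C\delta p/\tau$. Lemma 4 therefore applies with $p=\lfloor c_0\tau/\delta\rfloor\to\infty$ and $c_0$ small. At any point, $\chi\ne0$ with probability at most $2\tau$. Under the mixture over $\chi$, the expected number of responsive cells is thus at most $2\tau n$. FDR control gives
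$$
P_{\mathrm{mix}}(|\mathcal R|\ge cn)\le\alpha+2\tau/c. \tag{A.8}
$$

The pair in the theorem corresponds to $\chi=1$. Let $\chi'$ be an independent copy of $\chi$. The second moment of the likelihood ratio of the mixture to that pair is
$$
E\Big\{1+\int\frac{(\eta_\chi-\eta)(\eta_{\chi'}-\eta)}{\eta(1-\eta)}\Big\}^N\le E\exp\Big\{\sum_{j,k}b_{jk}(\xi_j-1)(\xi_k'-1)\Big\},
$$
where the $b_{jk}$ are nonrandom, vanish for $|j-k|>1$, and are $O(n\delta^2/p)$. Condition on $\chi'$ and apply Hoeffding's lemma. The right side is at most
$$\exp(C\tau^{-4}n^2\delta^4/p)=\exp\{O(n^2\delta^5)\}\to1 .$$
The total variation distance between the two laws therefore tends to zero, so (A.8) holds at the original pair up to $o(1)$. Let $\tau\to0$. ∎

## References

Abraham, K., Castillo, I., Roquain, E., 2024. Sharp multiple testing boundary for sparse sequences. Annals of Statistics 52.

Arias-Castro, E., Chen, S., 2017. Distribution-free multiple testing. Electronic Journal of Statistics 11.

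Barber, R. F., 2020. Is distribution-free inference possible for binary regression? Electronic Journal of Statistics 14.

Benjamini, Y., Heller, R., 2007. False discovery rates for spatial signals. Journal of the American Statistical Association 102.

Blanchard, G., Delattre, S., Roquain, E., 2014. Testing over a continuum of null hypotheses with false discovery rate control. Bernoulli 20.

Blanchard, G., Roquain, E., 2008. Two simple sufficient conditions for FDR control. Electronic Journal of Statistics 2.

Bunne, C., et al., 2023. Learning single-cell perturbation responses using neural optimal transport. Nature Methods 20.

Davis, L., Walther, G., 2026. An optimal false discovery rate controlling procedure for changepoint detection. arXiv:2608.00219.

Doksum, K., 1974. Empirical probability plots and statistical inference for nonlinear models in the two-sample case. Annals of Statistics 2.

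Duan, B., Wasserman, L., Ramdas, A., 2021. Interactive identification of individuals with positive treatment effect while controlling false discoveries. arXiv:2102.10778.

Duong, T., 2013. Local significant differences from nonparametric two-sample tests. Journal of Nonparametric Statistics 25.

Goldman, M., Kaplan, D. M., 2018. Comparing distributions by multiple testing across quantiles or CDF values. Journal of Econometrics 206.

Ignatiadis, N., Huber, W., 2021. Covariate powered cross-weighted multiple testing. Journal of the Royal Statistical Society, Series B 83.

Ingster, Y. I., Suslina, I. A., 2003. Nonparametric Goodness-of-Fit Testing Under Gaussian Models. Springer.

Le Cam, L., Schwartz, L., 1960. A necessary and sufficient condition for the existence of consistent estimates. Annals of Mathematical Statistics 31.

McCann, R. J., 1995. Existence and uniqueness of monotone measure-preserving maps. Duke Mathematical Journal 80.

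Pura, J., Chan, C., Xie, J., 2019. Multiple testing embedded in an aggregation tree to identify where two distributions differ. arXiv:1906.07757.

Pura, J., Li, X., Chan, C., Xie, J., 2023. TEAM: a multiple testing algorithm on the aggregation tree for flow cytometry analysis. Annals of Applied Statistics 17.

Reeve, H. W. J., Cannings, T. I., Samworth, R. J., 2023. Optimal subgroup selection. Annals of Statistics 51.

Roederer, M., Hardy, R. R., 2001. Frequency difference gating: a multivariate method for identifying subsets that differ between samples. Cytometry 45.

Rohde, A., 2011. Optimal calibration for multiple testing against local inhomogeneity in higher dimension. Probability Theory and Related Fields 149.

Soriano, J., Ma, L., 2017. Probabilistic multi-resolution scanning for two-sample differences. Journal of the Royal Statistical Society, Series B 79.

Walther, G., 2010. Optimal and fast detection of spatial clusters with scan statistics. Annals of Statistics 38.

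Wang, R., Ramdas, A., 2022. False discovery rate control with e-values. Journal of the Royal Statistical Society, Series B 84.

Xie, J., Li, X., 2024. DART2: a robust multiple testing method to smartly leverage helpful or misleading ancillary information. arXiv:2409.03618.
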